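# Asymptotically Ideal Symmetry Breaking in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry breaking set (SBS) lets an equivariant network produce outputs that are less symmetric than its input. Its degeneracy measures how much larger it is than necessary. The known general constructions of minimal SBSs first solve a problem at least as hard as graph isomorphism. We show that this step can be avoided at a vanishing cost per site. For every permutation group on $n$ sites and tensor data of any fixed order, we give a polynomial time equivariant sampler with degeneracy $2^{o(n)}$ on every input. Its entropy exceeds the ideal value by at most $n/2^{(\log n)^\gamma}$ bits, for an absolute constant $\gamma>0$. No polynomial time sampler that reports its probabilities can lower the degeneracy to $2^{n^{1-\varepsilon}}$ unless graph isomorphism is in BPP. In contrast, SBSs built from the symmetry of the input alone can require degeneracy $2^{\Omega(n)}$, and their optimal degeneracy is NP-hard to approximate within an exponential factor. Our sampler also detects symmetry up to index $2^{o(n)}$ in polynomial time, and it gives graph isomorphism witnesses of $o(n)$ bits.

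## 1 Introduction

An equivariant network preserves every symmetry of its input. This is an obstacle in tasks such as decoding a graph or predicting a ground state, where each correct answer has lower symmetry. Xie & Smidt (2024) remove the obstacle by giving the network an extra input drawn from a symmetry breaking set. They argue that this set should be small, since the network must learn to treat redundant elements alike. They call the redundancy the degeneracy, and call an SBS ideal when its degeneracy is 1.

There are two general ways to make an SBS small. Xie & Smidt detect the symmetry $S$ of the input and look for a complement of $S$ in its normalizer. Lawrence et al. (2025) canonicalize the input, which always gives an ideal set. For graphs, both symmetry detection and canonicalization are at least as hard as graph isomorphism, and neither is known to be possible in polynomial time. The usual fast alternatives are noise injection and randomized color refinement. In the worst case, they waste at least a constant number of bits per vertex.

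In this work, we ask how close to ideal a polynomial time method can be. Our results are the following.

1. **Vanishing waste.** For every permutation group and tensor data of fixed order, the wasted entropy per site can be made to tend to zero in polynomial time, with no knowledge of the symmetry (Theorem 4.1).
2. **Optimality.** Wasting about $1/L$ bits per site requires exact canonicalization only on $L^{O(1)}$ points. Conversely, any sampler that achieves this and reports its probabilities solves graph isomorphism on $\Omega(L)$ vertices (Theorems 4.2 and 4.4).
3. **Knowing the symmetry is not enough.** SBSs that depend only on the symmetry can waste a constant number of bits per site, and optimizing them is NP-hard (Proposition 3.1 and Theorem 3.2).

Section 2 states the problem. Sections 3 and 4 treat SBSs built from the symmetry and from the input, respectively. Section 5 gives the construction, and Section 6 compares it with earlier work. Limitations are discussed in Appendix B, and all proofs are in Appendix C.

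**Notation and background:** Logarithms are to base 2. The published results we use are stated in Appendix A.

## 2 Efficient symmetry breaking problem

Let $\Omega=\{1,\dots,n\}$ be a set of *sites*, and let $G\le S_n$ be given by generators. An input is a tensor $x:\Omega^k\to\Sigma$ of fixed order $k$, whose entries are finite binary strings. The action is $(gx)(\mathbf u)=x(g^{-1}\mathbf u)$, and $S=\mathrm{Stab}_G(x)$ is the symmetry of the input. This setting includes signals on grids, sets, attributed graphs and hypergraphs of bounded rank.

We use elements $b\in G$ as symmetry breaking objects. A network can receive $b$ as the positional encoding that gives site $u$ the label $b^{-1}(u)$.

**Definition 2.1 (Scheme).** A *scheme* assigns to each input $x$ a probability distribution $\mu_x$ on $G$ such that $\mu_{gx}(gb)=\mu_x(b)$ for all $g,b\in G$. A sampler for the scheme is *explicit* if it returns $\mu_x(b)$ along with its sample $b$.

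The support $B(x)$ of $\mu_x$ carries a free action of $S$, so it is an SBS.

**Definition 2.2 (Degeneracy).** The degeneracy of a scheme at $x$ is
$$\mathrm{Deg}(x)=|B(x)|/|S|=\big|\{b^{-1}x: b\in B(x)\}\big|.$$

Thus the degeneracy counts the relabeled versions of $x$ that the network may see. The entropy of $\mu_x$ lies between $\log|S|$ and $\log|S|+\log\mathrm{Deg}(x)$. We call $\frac1n\log\mathrm{Deg}(x)$ the *waste per site*.

**Problem:** How small can the waste per site be if the sampler must run in polynomial time on every input?

The following table summarizes the situation for colored graphs under $S_n$.

| Method | Cost | Worst case waste per site |
|---|---|---|
| Uniformly random labeling | polynomial | $\log n-O(1)$ |
| Individualization and refinement (Section 6.2) | polynomial | at least a constant |
| Best SBS built from $S$ alone (Section 3) | needs $S$ | at least $1/4$ |
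| Exact canonicalization | quasipolynomial | $0$ |
| Theorem 4.1 | polynomial | at most $2^{-(\log n)^\gamma}$ |

## 3 SBSs built from the symmetry alone

In the framework of Xie & Smidt, an equivariant SBS is a set on which $N_G(S)$ acts and $S$ acts freely. Each orbit has the form $N_G(S)/H$ with $H\cap S=\mathbf 1$. The least possible degeneracy is therefore
$$\delta(G,S)=\min\{\,[N_G(S):SH] : H\le N_G(S),\ H\cap S=\mathbf 1\,\}.$$
This can be large even for very simple graphs.

**Proposition 3.1.** *If $4$ divides $n$, there is a vertex-colored graph on $n$ vertices whose symmetry $S$ has $\delta(S_n,S)\ge 2^{n/4}$.*

One might still hope to recognize the cases where a small SBS exists. This is intractable even when the symmetry and its normalizer are supplied.

**Theorem 3.2.** *There is an $\varepsilon>0$ for which the following problem is NP-hard. Given generators of $G\le S_n$, an input $x\in\{0,1\}^n$ and generators of its symmetry $S$, which is normal in $G$, distinguish $\delta(G,S)=1$ from $\delta(G,S)\ge2^{\varepsilon n}$.*

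Both statements are proved in Appendix C.1.

## 4 SBSs built from the input

### 4.1 Vanishing waste

The following is our main result.

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ with the following property. For every fixed $k$, there is a polynomial time explicit sampler which takes generators of any $G\le S_n$ and any tensor $x$ of order $k$, and samples from a scheme with*
$$\log\mathrm{Deg}(x)\le r(n):=\frac{n}{2^{(\log n)^\gamma}}$$
*for all sufficiently large $n$.*

It follows from a reduction of the whole problem to exact problems of small size. A *canonization call of size $N$* asks for the canonical form and the stabilizer of a string of length at most $N$ under a given permutation group. By adding dummy indices, we may assume $k\geq3$.

**Theorem 4.2.** *Fix $k\ge3$. Let $L$ be an integer larger than a suitable absolute constant, and put $p=kn\log(2n)/L$. There is a scheme with $\mathrm{Deg}(x)\le n^p$ for all $G$ and $x$. It has an explicit sampler that runs in polynomial time, uniformly in $L$, apart from canonization calls of size $L^{k(k+3)}$.*

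*Every run also returns a set $P$ of at most $p$ sites and generators for the subgroup of $S$ fixing $P$ pointwise.*

See Section 5 for the construction and Appendices C.2 to C.6 for the proofs.

*Remark.* The same degeneracy is achieved for clouds of $n$ rational points under $O(d)\times G$, in any dimension $d$. Apply the scheme to the Gram matrix, run Gram–Schmidt on the ordered points, and complete the basis uniformly at random. The standardized cloud is determined by the relabeled Gram matrix.

### 4.2 Symmetry detection and isomorphism

Although the sampler is not told the symmetry, it finds most of it.

**Corollary 4.3.** *For fixed $k$ and large $n$, the following hold.*

1. *A subgroup of $\mathrm{Stab}_G(x)$ of index at most $2^{r(n)}$ can be computed in deterministic polynomial time.*
2. *The statement $x'\in Gx$ has witnesses of $O(r(n))$ bits that can be checked in polynomial time. In particular, isomorphism of $n$-vertex graphs has witnesses of $o(n)$ bits.*

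### 4.3 Optimality

The small exact problems in Theorem 4.2 cannot be avoided.

**Theorem 4.4.** *Let $1\le L\le n$. Suppose a scheme for vertex-colored graphs under $S_n$ has degeneracy at most $2^{n/L}$ on every input. Then two calls to an explicit sampler for it decide isomorphism of connected graphs with at most $L/20$ vertices, with error probability at most $1/10$.*

*In particular, a polynomial time explicit sampler with degeneracy $2^{n^{1-\varepsilon}}$, for any $\varepsilon>0$, would place graph isomorphism in BPP.*

See Appendix C.7 for a proof. So unless graph isomorphism is in BPP, the best log-degeneracy of a polynomial time explicit sampler is $o(n)$, but is not $O(n^{1-\varepsilon})$ for any $\varepsilon>0$.

## 5 Constructing the scheme

The idea is to spend randomness only where one random choice simplifies the problem at many sites. When no such choice exists, the large parts of both the group and the input must consist of many small pieces that barely interact. These pieces can be canonized separately and then sorted.

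### 5.1 Representing a partial choice

We maintain a coset $\Lambda=\Gamma\lambda\subseteq G$ of candidates for $b$, starting from $\Lambda=G$. Our goal is to reach $\Gamma\le S$. The group $H=\lambda^{-1}\Gamma\lambda$ does not depend on $\lambda\in\Lambda$, and it is unchanged when $\Lambda$ is replaced by $g\Lambda$. Hence choices made from $H$ alone do not harm equivariance.

The *position* of a site, tuple or set $o$ is the lexicographically least element of $\{\lambda^{-1}o:\lambda\in\Lambda\}$. Positions name and order the $\Gamma$-orbits invariantly. We shrink $\Lambda$ in two basic ways.

**Pinning.** Given a nonempty family of objects, keep those of least position $o_0$ and draw one of them, $o$, uniformly. Replace $\Lambda$ by $\{\lambda\in\Lambda:\lambda^{-1}o=o_0\}$. The new group is the stabilizer of $o$ in $\Gamma$, and different draws give disjoint cosets. The *cost* of the pin is the number of sites needed to name $o$.

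**Canonizing.** Given a coloring $z$ of a $\Gamma$-invariant set of tuples, compute the canonical form $z_0$ of $\lambda^{-1}z$ under $H$. Replace $\Lambda$ by $\{\lambda\in\Lambda:\lambda^{-1}z=z_0\}$. The new group is the stabilizer of $z$ in $\Gamma$. This step is deterministic and has no cost.

### 5.2 Large orbits

Call a $\Gamma$-orbit *large* if it has at least $L^4$ sites. On each large orbit we choose, from $H$ alone, an invariant partition into at least two *blocks* that are permuted primitively.

**Definition 5.1 (Tame orbit).** A large orbit is *tame* if its blocks have fewer than $L$ sites and $\Gamma$ induces at least the alternating group on the set of blocks. Otherwise it is *wild*.

Wild orbits are cheap to break up. We measure progress by $E=\sum_{w\in\Omega}\log|\Gamma w|$.

**Lemma 5.2.** *Given a wild orbit, we can pin some number $j\ge1$ of sites and lower $E$ by at least $jL$.*

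Let $O$ be a union of tame orbits. Two of these orbits are *linked* if there is a $\Gamma$-equivariant bijection between their sets of blocks. Such a bijection is unique, because the alternating group has trivial centralizer. A *bundle* is the union of a block with all blocks in $O$ that correspond to it.

A *cellular pattern* on $O$ is a partition of $O$ into *cells*, together with a coloring of the $k$-tuples that lie inside a cell. Each cell must be a union of bundles and have fewer than $L$ sites.

**Lemma 5.3.** *Given a cellular pattern on a union of at most $L$ tame orbits, we can equivariantly shrink $\Lambda$ until $\Gamma$ preserves the pattern. This takes pins of total cost at most $3L^2$, canonization calls of size $L^k$, and polynomial time.*

The cost does not depend on the number of cells.

### 5.3 Large color classes

We also maintain a coloring $c$ of all tuples of length at most $k$. It is *coherent* if it has two properties.

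- The color of a tuple determines its length, its equality pattern, and the color of each tuple obtained by deleting, repeating or reordering entries.
- The color of a tuple $\mathbf a$ of length less than $k$ determines the multiset of colors of its extensions $\mathbf aw$.

To *refine* $c$, we append to the color of each pair its position, and then pass to the coarsest coherent refinement. This is the Weisfeiler–Leman procedure. It takes polynomial time and names the colors invariantly. A *class* is a color class of single sites.

For a tuple $\mathbf a$ of length less than $k$, put
$$\nu(w\mid\mathbf a)=|\{w':c(\mathbf aw')=c(\mathbf aw)\}|,$$
and let $\nu(w)$ be the size of the class of $w$. We say that $w$ is *attached* to $\mathbf a$ if $\nu(w\mid\mathbf a)<L$. Let $Q(w)$ be the set of single sites to which $w$ is attached. Define
$$\psi(w)=\begin{cases}|Q(w)|+\big|\{c(w\mathbf u):\mathbf u\in Q(w)^{k-1}\}\big|&\text{if }|Q(w)|<L,\\ L^k&\text{otherwise,}\end{cases}$$
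$$\Phi=\frac1L\sum_{w\in\Omega}\Big(\log\nu(w)+1-\frac{\psi(w)}{L^k}\Big).$$
In the first case $\psi(w)<L^k$. Under refinement, $\nu(w)$ cannot increase and $\psi(w)$ cannot decrease. So $\Phi$ never increases, and $0\le\Phi\le n\log(2n)/L$.

**Definition 5.4 (Productive tuple).** A tuple of $k-1$ sites, with repetitions allowed, is *productive* if pinning it and refining would lower $\Phi$ by at least 1.

The term $\psi$ records progress that splits no large class. For example, pinning one point of a Steiner triple system matches the other points in pairs, but need not distinguish any two of them.

**Lemma 5.5.** *Suppose $c$ has just been refined, no orbit is wild, and no tuple is productive. Let $C$ be a class with at least $L^{k+3}$ sites.*

1. *The sets $Q(w)$, for $w\in C$, partition a union of classes $D\supseteq C$ into cells of fewer than $L$ sites.*
2. *If $\mathbf w$ lies in one cell, $\mathbf a$ avoids that cell, and $\mathbf a\mathbf w$ has length at most $k$, then $c(\mathbf a\mathbf w)$ is determined by $c(\mathbf a)$ and $c(\mathbf w)$.*
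3. *Fewer than $L$ orbits meet $D$, and all of them are tame. The bundles of their union $O$ have fewer than $L$ sites, and every cell is a union of bundles.*

The cells of $D$, colored by $c$, therefore extend to a cellular pattern on $O$. We make each remaining bundle a cell and give its tuples a blank color.

### 5.4 The sampler

**Algorithm 1**

**Input:** generators of $G$, a tensor $x$, and the parameter $L$.
**Output:** a symmetry breaking object $b\in G$.

Set $\Lambda\leftarrow G$ and $U\leftarrow\Omega$, and color the $k$-tuples by $x$.

**Phase 1.** Repeatedly refine $c$ and then perform the first step below that applies. Stop when none applies.

- (a) If there is a wild orbit, apply Lemma 5.2 to the first one.
- (b) If there are productive tuples, pin one of them.
- (c) If $U$ contains a class with at least $L^{k+3}$ sites, apply Lemma 5.5 to the first one. Apply Lemma 5.3 to the resulting pattern, and set $U\leftarrow U\setminus D$.

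**Phase 2.** Freeze $c$. While some orbit in $U$ contains sites of different colors, take the first such orbit.

- If it is not large, canonize the coloring of its sites.
- If it is wild, apply Lemma 5.2.
- If it is tame, apply Lemma 5.3. The cells are its blocks, and each tuple is colored by the list of colors of its entries.

**Phase 3.** List the orbits in $U$. For each $k$-tuple of orbits from this list, in lexicographic order, canonize $c$ on their product.

**Return** a uniformly random element of $\Lambda$.

## 6 Relation to other works

### 6.1 Symmetry breaking in equivariant networks

SBSs, their degeneracy, and the connection with complements are due to Xie & Smidt (2024). They assume symmetry detection and use complement finding as a subroutine. Theorem 3.2 shows that this subroutine is NP-hard for general permutation groups, and Theorem 4.1 needs neither step.

Lawrence et al. (2025) show that an equivariant distribution on $G$, together with invariant noise, suffices to represent every equivariant conditional distribution. Our sampler can be used in their architecture. They obtain minimal entropy from exact canonicalization, and note that its cost leads to larger supports for graphs. Theorems 4.1 and 4.4 quantify how much larger these supports need to be.

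### 6.2 Graph isomorphism

Pinning vertices and refining colors is the basis of practical isomorphism solvers (McKay & Piperno, 2014). A random branch of such a solver is a scheme. Neuen & Schweitzer (2018) construct asymmetric graphs on which the search tree has $2^{\Omega(n)}$ leaves whenever the solver's rules are realizable by Weisfeiler–Leman refinement of fixed dimension. These schemes therefore have waste bounded away from zero.

The closest earlier idea is Zemlyachenko's degree reduction (Zemlyachenko et al., 1985). It pins $O(n/d)$ vertices of a graph to reach color valence $d$, after which the methods of Luks (1982) and Babai & Luks (1983) apply. The exponent of the running time grows with $d$, as it does in the faster bounded degree test of Grohe et al. (2018). In polynomial time, this route gives $\varepsilon n$ pins for each fixed $\varepsilon$, but not $o(n)$. Schneider & Schweitzer (2024) use degree reduction to obtain linear bounds on the Weisfeiler–Leman dimension.

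Our potential argument follows the same principle, but reduces to subproblems of small *size*. It also handles arbitrary groups and tensors. We solve the subproblems with the algorithms of Babai (2016; 2019). Recent preprints announce graph isomorphism tests in time $n^{o(\log n)}$ (arXiv:2612.35979; arXiv:2612.39483). These bounds are not polynomial, and we do not use them.

Several ingredients have classical sources. Cosets of labelings come from Babai & Luks (1983). Phase 3 follows the method for bounded color classes in Furst et al. (1980). The commutator in Appendix C.3 goes back to Bochert (see Dixon & Mortimer, 1996). Lemma 5.5 is a finite, quantitative relative of the cellular structures of model theory (Braunfeld & Laskowski, 2022).

## 7 Conclusion

For permutation symmetries, equivariant symmetry breaking can be made ideal to leading order in polynomial time, without being given the symmetry. For explicit samplers, the rate at which the waste vanishes is tied to the size of the isomorphism problems that can be solved exactly. Two questions remain. One is whether the lower bound extends to samplers that do not report probabilities. The other is whether the order of the tensor can be allowed to grow with $n$.

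## References

- L. Babai. On the order of uniprimitive permutation groups. *Ann. of Math.*, 1981.
- L. Babai. On the order of doubly transitive permutation groups. *Invent. Math.*, 1982.
- L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.
- L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report. *STOC*, 2019.
- L. Babai and E. Luks. Canonical labeling of graphs. *STOC*, 1983.
- S. Braunfeld and M. Laskowski. Mutual algebraicity and cellularity. *Arch. Math. Logic*, 2022.
- J. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- M. Furst, J. Hopcroft and E. Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.
- M. Grohe, D. Neuen and P. Schweitzer. A faster isomorphism test for graphs of small degree. *FOCS*, 2018.
- H. Lawrence, V. Portilheiro, Y. Zhang and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. *ICLR*, 2025.
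- E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.*, 1982.
- B. McKay and A. Piperno. Practical graph isomorphism, II. *J. Symbolic Comput.*, 2014.
- D. Neuen and P. Schweitzer. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. *STOC*, 2018.
- T. Schneider and P. Schweitzer. An upper bound on the Weisfeiler-Leman dimension. Preprint, 2024.
- L. Scott. Representations in characteristic p. *Proc. Sympos. Pure Math.* 37, 1980.
- Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.
- Y. Xie and T. Smidt. Equivariant symmetry breaking sets. *TMLR*, 2024.
- V. Zemlyachenko, N. Korneenko and R. Tyshkevich. Graph isomorphism problem. *J. Soviet Math.*, 1985.
- *Graph isomorphism in $2^{o(\log^2n)}$ time via common extensions of local bijections*. arXiv:2612.35979, 2026.
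- *Deterministic graph isomorphism in $n^{o(\log n)}$ time*. arXiv:2612.39483, 2026.

## Appendix A. Background

**(F1) Permutation group algorithms** (Furst et al., 1980; Seress, 2003). From generators, one can compute in polynomial time orders, orbits, pointwise stabilizers, primitive block systems and uniformly random elements. One can also compute preimages of elements and subgroups under an action of polynomial degree. The lexicographically least coset representatives in the standard stabilizer chain form a generating set that depends only on the group. We use this set whenever a choice is made from $H$ alone.

**(F2) String canonization** (Babai, 2016; 2019). There is a constant $a\ge1$ with the following property. Given $H\le S_N$ and a string $z$ of length $N$, one can compute in time $2^{O((\log N)^a)}$ a representative of $Hz$ that depends only on $H$ and this orbit, an element of $H$ carrying $z$ to it, and generators of $\mathrm{Stab}_H(z)$.

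**(F3) Primitive groups** (Babai, 1981; 1982). A primitive group of degree $m$ that does not contain the alternating group has order $2^{O(\sqrt m\log^2m)}$. We take $L\geq10$ so large that this order is at most $2^{m^{2/3}}$ for all $m\ge L^3$.

**(F4) Subdirect products** (Scott, 1980; Dixon & Mortimer, 1996). A subdirect product of finitely many nonabelian simple groups is the full product unless two coordinates are related by an isomorphism. Every isomorphism between alternating groups of degree greater than 6 is induced by a bijection of the underlying sets.

**(F5) Gap satisfiability** (Feige, 1998). There is an $\eta>0$ for which the following is NP-hard. Given a 3CNF formula in which each variable occurs five times, distinguish whether it is satisfiable or every assignment violates at least an $\eta$ fraction of its clauses.

We count a uniform draw from a finite list as one step. With fair coins only, the running time of our sampler is polynomial in expectation.

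## Appendix B. Limitations

The results are asymptotic, and we do not propose Algorithm 1 as a practical replacement for existing solvers. Entries are compared exactly, and the scheme need not vary continuously with real-valued data. Theorem 4.4 covers only explicit samplers. The two sides of the tradeoff do not match exactly. They differ by logarithmic factors and by a polynomial in the size of the small problems. Moreover, the upper bound uses string canonization, while the lower bound yields graph isomorphism.

## Appendix C. Proofs

### C.1 Proofs of Proposition 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* Let $n=4t$. For each $i\le t$, take two disjoint edges $u_iv_i$ and $u_i'v_i'$. The color classes are the pairs $\{u_i,u_i'\}$ and $\{v_i,v_i'\}$. Then $S$ is generated by the $t$ involutions $(u_i\,u_i')(v_i\,v_i')$. Each generates the center of a dihedral group $\Delta_i$ of order 8 on its four vertices. So $\Delta=\prod_i\Delta_i$ normalizes $S$.

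Suppose $H\le\Delta$ meets $S$ trivially. Then $H$ embeds in $\Delta/S$, so it is abelian. An abelian subgroup of $\Delta_i$ has image of order at most 2 modulo the center, so $|H|\le2^t$. Every $\Delta$-orbit in an equivariant SBS therefore has at least $8^t/2^t$ elements. Dividing by $|S|=2^t$ gives the bound. ∎

*Proof of Theorem 3.2.* Take a formula as in (F5) with $m$ clauses. Form the usual graph $F$ whose vertices are the occurrences of literals. Two occurrences are adjacent if they share a clause or contradict each other. Then $F$ has $O(m)$ edges, and its independence number $\alpha$ is the largest number of clauses that can be satisfied together.

Create four sites for each edge of $F$, viewed as the corners of a square, and two sites for each clause. For each vertex $v$ of $F$, define an involution $t_v$ as follows. On the square of an edge $uv$, the elements $t_u$ and $t_v$ act as two reflections generating the dihedral group of order 8. Also, $t_v$ swaps the two sites of its own clause. It fixes all other sites.

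Let $G$ be generated by the $t_v$, and let $x$ mark one site of each clause. Then $S$ is the kernel of the action on the clause sites. So $S$ is normal, its generators are computable, and $G/S\cong C_2^m$.

For each $v$ there is a homomorphism $e_v:G\to\mathbb Z/2$ that is 1 on $t_v$ and 0 on the other generators. It can be read off from the square of any edge at $v$. If $uv$ is an edge and $e_u(g)=e_v(g)=1$, then $g$ has order 4 on that square.

Suppose $H\cap S=\mathbf1$, so that $h^2=1$ for all $h\in H$. Let $I$ be the set of vertices $v$ for which $e_v$ is nonzero on $H$. A group is never the union of two proper subgroups. So for any $u,v\in I$, some $h\in H$ has $e_u(h)=e_v(h)=1$. Hence $I$ is independent. The group $H$ acts faithfully on the clause sites and moves only those of clauses meeting $I$. Thus $|H|\le2^\alpha$.

Conversely, if $I$ is independent, the $t_v$ with $v\in I$ have disjoint supports. They generate a group of order $2^{|I|}$ that meets $S$ trivially. Therefore
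$$\delta(G,S)=2^{m-\alpha}.$$
Since $n=O(m)$, the theorem follows from (F5). ∎

### C.2 Proof of Lemma 5.2

Suppose first that the blocks have at least $L$ sites. Pin one site of the orbit. Its block becomes invariant, so the orbit of each site in that block is at least halved. Thus $E$ drops by at least $L$.

Otherwise there are $m>L^3$ blocks, and by (F3) the group induced on them has order at most $2^{m^{2/3}}$. While some block is moved, pin a site from the moved blocks. Each pin at least halves the induced group, so we use at most $m^{2/3}\le m/L$ pins. Afterwards every block is invariant, so $E$ has dropped by at least $m$. ∎

### C.3 Proof of Lemma 5.3

Write $O=O_1\sqcup\dots\sqcup O_t$ with $t\le L$, where each $O_i$ is the union of a maximal family of linked orbits. Each $O_i$ has more than $L^3$ bundles, all of size less than $L$. Links can be found by testing whether the stabilizer of a block fixes a block of another orbit. Let $\bar\Gamma$ be the group induced by $\Gamma$ on $O$.

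**Step 1: alternating groups with small support.** Consider the action of the derived subgroup $\bar\Gamma'$ on bundles. It is a subdirect product of alternating groups, one for each $O_i$. Suppose it is not the full product. By (F4), there is then a $\bar\Gamma'$-equivariant bijection between the bundles of some $O_i$ and those of some $O_j$, with $i\ne j$. This bijection is unique and $\bar\Gamma'$ is normal, so it is $\bar\Gamma$-equivariant. This would link $O_i$ to $O_j$, a contradiction. Hence the product is full.

Let $A$ be a set of at least $L+5$ bundles in one $O_i$. We claim that
$$\text{the elements of }\bar\Gamma\text{ supported on }\textstyle\bigcup A\text{ induce at least }\mathrm{Alt}(A).\tag{1}$$
The subgroup that fixes each bundle outside $A$ setwise induces at least $\mathrm{Alt}(A)$. Pass to its kernels on these bundles, one bundle at a time. Each step gives a normal subgroup of index at most $L!<|\mathrm{Alt}(A)|$. Its image on $A$ is a nontrivial normal subgroup of $\mathrm{Alt}(A)$ or $\mathrm{Sym}(A)$, so it still contains $\mathrm{Alt}(A)$. This proves (1).

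**Step 2: charts.** Fix a bundle $C_0$ of $O_i$. A *chart* is a restriction $\alpha|_{C_0}$, where $\alpha\in\bar\Gamma$ carries $C_0$ to another bundle and is supported on at most $L+5$ bundles of $O_i$. By (1), every other bundle of $O_i$ is the image of a chart. If $\phi$ is a chart and $g\in\bar\Gamma$ fixes $C_0$ pointwise, then $g\phi$ is a chart, as we see by conjugating $\alpha$ by $g$.

Let $\phi=\alpha|_{C_0}$ and $\phi'=\beta|_{C_0}$ be charts with different images. Conjugating $\alpha$ by an element that fixes $C_0\cup\phi C_0$ pointwise leaves $\phi$ unchanged. By (1), such a conjugation can move the other bundles of its support to any other bundles of $O_i$. The same holds for $\beta$. So we may assume that the two supports meet exactly in $C_0$. A direct computation then shows that $\alpha\beta\alpha^{-1}\beta^{-1}$ acts by
$$u\mapsto\phi u\mapsto\phi'u\mapsto u\qquad(u\in C_0)$$
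and fixes the rest of $O$.

Now take any charts with distinct images, and use them to identify these images with $C_0$. The 3-cycles just found generate an alternating group. Hence
$$\text{every even permutation of these copies of }C_0\text{, extended by the identity, lies in }\bar\Gamma.\tag{2}$$

**Step 3: a full wreath product.** In each $O_i$, pin one site and then the other sites of its bundle $C_0$. Next pin an unordered pair $\{R_1,R_2\}$ of other bundles, at cost 2. Let $O^*$ be $O$ with these $3t$ bundles removed. Let $W$ be the group induced on $O^*$ by the new $\Gamma$. We claim that $W$ contains every permutation of $O^*$ that agrees on each bundle with some element of $W$.

Let $g$ lie in the new $\Gamma$, and let $C\subseteq O_i\cap O^*$ be a bundle. Choose charts $\phi,\rho_1,\rho_2$ onto $C,R_1,R_2$. Then $g\phi$ is a chart onto $gC$.

If $gC\ne C$, then (2) gives an element that exchanges $C$ and $gC$ by $g$ and $g^{-1}$, and also exchanges $R_1$ and $R_2$.

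If $gC=C$, apply the 3-cycle given by $(\phi,\rho_1,\rho_2)$ and then the inverse of the 3-cycle given by $(g\phi,\rho_1,\rho_2)$. The result acts as $g$ on $C$, preserves $R_1$ and $R_2$, and fixes the rest of $O$.

Both elements respect all the pins. On $O^*$ they give the exchange of two bundles by any allowed map, and any allowed map on a single bundle. These generate all the permutations in the claim. Also, $W$ is transitive on the bundles of each $O_i\cap O^*$, by (1).

**Step 4: sorting.** Intersect the cells with $O^*$ to obtain a pattern $y^*$. Transport $y^*$, the bundles and $W$ by $\lambda^{-1}$, for any $\lambda\in\Lambda$. We obtain a pattern $z$ and a group $W_0$. The group $W_0$ and the orbit $W_0z$ do not depend on $\lambda$. By Step 3, two patterns are $W_0$-equivalent exactly when their colored cells can be matched in $W_0$-equivalent pairs.

Suppose a cell of $z$ has $a_i$ bundles in the $i$th family. Move it by $W_0$ onto the union $J$ of the first $a_i$ bundles of each family. The setwise stabilizer of $J$ induces on $J$ a product of wreath products, whose generators are known from Step 3. Canonize the coloring of $J^k$ under this group, by a call of size $L^k$. The set $J$ and this canonical coloring form a complete invariant of the cell.

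Sort these normal forms. Then place them one after another on unused bundles, by a fixed rule that uses only $W_0$ and the bundles. This gives $z_0\in W_0z$ depending only on the orbit, together with an element carrying $z$ to $z_0$. The stabilizer of $z$ is generated by the stabilizers of its individual cells, extended by the identity, and by exchanges of equivalent cells. So by (F1) we can compute the coset $\{\lambda\in\Lambda:\lambda^{-1}y^*=z_0\}$. Replace $\Lambda$ by this coset. Its group preserves $y^*$.

Finally, pin all remaining sites of the original cells that meet the $3t$ removed bundles. The group now preserves the whole pattern. The total cost is at most $t(3(L-1)+2)\le3L^2$. ∎

### C.4 Proof of Lemma 5.5

After we pin $\mathbf a$ and refine, each entry of $\mathbf a$ has a unique color. By coherence, the new color of a tuple $\mathbf u$ then determines the old color of $\mathbf a\mathbf u$, whenever the latter has length at most $k$. Since no tuple is productive, every $\mathbf a$ of length less than $k$ has two properties.

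- **(S1)** Fewer than $L$ sites $w$ satisfy $\nu(w\mid\mathbf a)\le\nu(w)/2$.
- **(S2)** Pinning $\mathbf a$ and refining increases $\psi$ at fewer than $L^{k+1}$ sites.

The condition in (S1) depends only on $c(\mathbf aw)$. Therefore
$$\nu(w\mid\mathbf a)\le\nu(w)/2\ \Longrightarrow\ w\text{ is attached to }\mathbf a.\tag{3}$$
In particular, if $w$ and $w'$ have the same color and neither is attached to $\mathbf a$, then $c(\mathbf aw)=c(\mathbf aw')$. Indeed, each of these colors accounts for more than half of the class.

**Part 1.** Suppose $\nu(w)\ge2L^2$ and $a\in Q(w)$. Counting the pairs of color $c(aw)$ in two ways gives
$$\frac{\nu(a\mid w)}{\nu(a)}=\frac{\nu(w\mid a)}{\nu(w)}<\frac L{\nu(w)}\le\frac12 .$$
This has three consequences. We get $|Q(w)|<L$ from (S1), $w\in Q(a)$ from (3), and $\nu(a)>\nu(w)/L$.

Now let $a'\in Q(a)$. By coherence on triples, each $w'$ with $c(a'w')=c(a'w)$ admits a site $a''$ with $c(a'a'')=c(a'a)$ and $c(a''w')=c(aw)$. Hence $\nu(w\mid a')<L^2\le\nu(w)/2$, and (3) gives $a'\in Q(w)$. So $Q(a)\subseteq Q(w)$.

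Take $w\in C$ and $a\in Q(w)$. Then $\nu(a)>L^{k+2}$, so the same argument applies with $a$ and $w$ exchanged. Thus $Q(a)=Q(w)$. Since $w\in Q(w)$, these sets partition their union $D\supseteq C$. By coherence, membership in $D$ depends only on the color of a site. We record that
$$\nu(w)>L^{k+2}\quad\text{and}\quad\psi(w)<L^k\qquad\text{for all }w\in D.\tag{4}$$

**Part 2.** We first show that a site $w\in D$ is not attached to any tuple $\mathbf a$ of length less than $k$ that avoids $Q(w)$. Suppose otherwise, and let $\mathbf a'a$ be the shortest prefix of $\mathbf a$ to which $w$ is attached. Then $w$ is not attached to $\mathbf a'$. By (3) and (4), more than $L^{k+1}$ sites $w'$ satisfy $c(\mathbf a'w')=c(\mathbf a'w)$.

For each such $w'$, coherence gives a site $a^*$ with $c(\mathbf a'a^*w')=c(\mathbf a'aw)$. We have $a^*\notin Q(w')$, because $a\notin Q(w)$. After $\mathbf a'$ is pinned, however, $w'$ is attached to $a^*$. So $\psi(w')$ increases for all these sites, contradicting (S2).

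Next, let $\mathbf w$ and $\mathbf w'$ have the same color, and suppose each lies in a cell that $\mathbf a$ avoids. Their first entries $w,w'$ are not attached to $\mathbf a$. So $c(\mathbf aw)=c(\mathbf aw')$, and this color equals $c(\mathbf au)$ for more than $L^{k+1}$ sites $u$. By coherence, each such $u$ is the first entry of tuples $\mathbf u,\mathbf u'$ with
$$c(\mathbf a\mathbf u)=c(\mathbf a\mathbf w),\qquad c(\mathbf a\mathbf u')=c(\mathbf a\mathbf w').$$
Both tuples lie in $Q(u)$, and they have the same color. If $c(\mathbf a\mathbf w)\ne c(\mathbf a\mathbf w')$, then pinning $\mathbf a$ gives them different colors. Padding them to length $k$ with copies of $u$ shows that $\psi(u)$ increases. This again contradicts (S2), so $c(\mathbf a\mathbf w)=c(\mathbf a\mathbf w')$.

Finally, let $(\mathbf a,\mathbf w)$ and $(\mathbf a',\mathbf w')$ be two pairs as in the statement, with $c(\mathbf a)=c(\mathbf a')$ and $c(\mathbf w)=c(\mathbf w')$. Coherence gives $\mathbf w''$ with $c(\mathbf a'\mathbf w'')=c(\mathbf a\mathbf w)$. Whether two sites share a cell is determined by the color of the pair. So $\mathbf w''$ lies in a cell that $\mathbf a'$ avoids, and the previous paragraph gives $c(\mathbf a'\mathbf w'')=c(\mathbf a'\mathbf w')$.

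**Part 3.** By coherence, a class that meets $Q(w)$ for one $w\in C$ does so for every $w\in C$. Hence $D$ consists of fewer than $L$ classes. Each lies in one orbit, which is large by (4) and therefore tame.

Let $w\in D$, and let $a$ belong to the bundle of $w$. The stabilizer $\Gamma_a$ preserves the block of $w$. The color of a pair determines its $\Gamma$-orbit, so $\nu(w\mid a)\le|\Gamma_aw|<L$. Thus $a\in Q(w)$, and cells are unions of bundles. Every bundle of $O$ is a $\Gamma$-translate of one that meets $D$, so it has fewer than $L$ sites. ∎

### C.5 Proof of Theorem 4.2

**Equivariance.** Replace $x$ by $gx$, and replace every drawn object $o$ by $go$. By induction on the steps, $\Lambda$ becomes $g\Lambda$, and the colorings and sets are transported by $g$. The group $H$, the positions, the color names and the probabilities of the draws are unchanged. Hence Algorithm 1 samples from a scheme.

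**The final group lies in $S$.** Phase 1 maintains the following statement.

> The set $U$ is a $\Gamma$-invariant union of classes, and every $g\in\Gamma$ that preserves $c$ on $U^k$ fixes $x$.

This holds at the start, and it survives refining $c$ and shrinking $\Gamma$. After step (c), $\Gamma$ preserves $D$, its partition into cells, and the colors of tuples inside cells. Suppose $g\in\Gamma$ also preserves $c$ on $(U\setminus D)^k$. Split any tuple from $U$ into its part outside $D$ and its parts in the individual cells. Adding these parts one at a time and using part 2 of Lemma 5.5, we see that $g$ preserves the color of the tuple. So $g$ fixes $x$, and the statement holds for $U\setminus D$.

When Phase 1 ends, every class in $U$ has fewer than $L^{k+3}$ sites. When Phase 2 ends, every orbit in $U$ lies inside a class. The calls in Phase 3 therefore have size at most $L^{k(k+3)}$. After these calls, $\Gamma$ preserves $c$ on $U^k$. Hence $\Gamma\le S$.

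**Cost.** The quantity $E$ starts at most $n\log n$ and never increases. So all uses of Lemma 5.2 cost at most $n\log n/L$ together. By the bound on $\Phi$, step (b) costs at most $(k-1)n\log(2n)/L$ in total.

Step (c) removes at least $L^{k+3}$ sites from $U$. The tame orbits treated in Phase 2 are disjoint, since after treatment every orbit inside them has a single color. So all uses of Lemma 5.3 cost at most
$$3L^2\Big(\frac n{L^{k+3}}+\frac n{L^4}\Big)\le\frac nL .$$
The total cost is at most $kn\log(2n)/L=p$.

**Running time.** The counts above bound the number of iterations by a polynomial, except for the small orbits canonized in Phase 2. These are disjoint, so there are at most $n$ of them. Productive tuples are found by trying all $n^{k-1}$ candidates. Phase 3 makes at most $n^k$ calls. Every other operation is a refinement, a use of Lemma 5.2 or 5.3, or an instance of (F1).

**Degeneracy.** A run is determined by its draws. These are described by a sequence of at most $p$ sites, and the description of one run is never a proper prefix of that of another. So there are at most $n^p$ runs. Since $\Gamma\le S$ at the end, $b^{-1}x$ is constant on each final coset. Therefore $\mathrm{Deg}(x)\le n^p$.

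**Probabilities.** At the first draw where two runs differ, their cosets become disjoint. Hence $\mu_x(b)$ is the product of the probabilities of the draws, divided by the final order $|\Gamma|$. The sampler can report this number.

**The subgroup.** Let $P$ consist of all sites that were pinned individually or as entries of tuples. It contains the sites of every pinned pair of bundles, and $|P|\le p$. The final group $\Gamma$ lies in $S$ and fixes $P$ pointwise. Conversely, suppose $g\in S$ fixes $P$ pointwise. Then $g$ fixes $x$ and every drawn object, so equivariance gives $g\Lambda=\Lambda$. Thus $g\in\Gamma$. ∎

### C.6 Proofs of Theorem 4.1 and Corollary 4.3

Let $a$ be as in (F2), and take $L=2^{\lceil(\log n)^{1/a}\rceil}$, increased to the required absolute constant for small $n$. A canonization call of size $L^{k(k+3)}$ then takes time $n^{O_k(1)}$. With $\gamma=1/(2a)$, we have $p\log n\le r(n)$ for large $n$. This proves Theorem 4.1.

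For part 1 of the corollary, take the first available option at every draw. The returned subgroup is the pointwise stabilizer of $P$ in $S$, so it has index at most $n^{|P|}\le2^{r(n)}$.

For part 2, the verifier makes this deterministic run on $x$ and obtains a relabeled tensor. The witness lists the draws of a run on $x'$. The verifier checks that the draws are available and that the run gives the same relabeled tensor. Equality implies $x'\in Gx$. If $x'=gx$, the $g$-translates of the verifier's own draws form such a witness. ∎

### C.7 Proof of Theorem 4.4

Put $K=2^{n/L}$, and let $Z=1/\mu_x(b)$ for a sample $b$. Since $\mu_x$ is constant on $Sb$, we always have $Z\ge|S|$. Also $\mathbb E Z=|B(x)|\le K|S|$. By Markov's inequality, $Z\le10K|S|$ with probability at least $9/10$.

Let $X$ and $Y$ be connected graphs with $m\le L/20$ vertices each, and put $t=\lfloor n/(2m)\rfloor$. Let $x_1$ consist of $t$ copies of $X\sqcup Y$, each copy having its own vertex color. Add isolated vertices with distinct new colors to reach $n$ vertices. Let $x_2$ be the same graph, except that $X$ and $Y$ receive different colors within each copy. Then
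$$\frac{|\mathrm{Stab}(x_1)|}{|\mathrm{Stab}(x_2)|}=\begin{cases}2^t&\text{if }X\cong Y,\\1&\text{otherwise.}\end{cases}$$

Let $Z_1$ and $Z_2$ be the values obtained on these two inputs. If $X\not\cong Y$, then $Z_1/Z_2\le10K$ with probability at least $9/10$. If $X\cong Y$, then $Z_1/Z_2\ge2^t/(10K)$ with probability at least $9/10$. Since $t\ge10n/L-1\ge2n/L+7$, we have $2^t>100K^2$. Comparing $Z_1/Z_2$ with $10K$ therefore decides isomorphism with the stated error.

For the last assertion, we may assume $\varepsilon\le1$. Take $L=n^\varepsilon$ and $n=\lceil(20m)^{1/\varepsilon}\rceil$, which is polynomial in $m$. Isomorphism of arbitrary graphs reduces to the connected case by adding a vertex adjacent to all others. ∎
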